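# Mean-field critical behavior of the Ising spin glass susceptibility on the product of a tree of large degree with $\mathbb Z^d$

Claude

*Autonomous unpublished manuscript*

## Abstract

It has been argued, by the replica method, that on an infinite dimensional graph an Ising spin glass leaves its paramagnetic phase as a non random Ising model does, even if the graph is not tree-like. We prove a theorem of this kind on the product of the $k$-regular tree with $\mathbb Z^d$, for every $d$ and all sufficiently large $k$. We consider the free state in zero field, with independent, identically distributed symmetric couplings of unit variance and finite moments. In a window $\beta\le\kappa/\sqrt k$, with any fixed $\kappa\ge2$, the spin glass susceptibility has a single threshold $\beta_c$. For $\beta<\beta_c$ it equals $(1+O(k^{-1/2}))/[k(\beta_c^2-\beta^2)]$, uniformly up to $\beta_c$, so that its exponent is exactly $\gamma=1$ at fixed $k$. In the rest of the window it is infinite, and for $\beta>\beta_c$ the Edwards–Anderson parameter is positive there.

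## 1. Introduction

In Refs. [1,2] Ostilli proposed a mapping between an Ising spin glass on an infinite dimensional graph and the non random Ising model on the same graph. For symmetric couplings the mapping makes two predictions. The critical point should solve $\mathbb E\tanh^2(\beta_cJ)=\tanh\beta_c^{(I)}$, where $\beta_c^{(I)}$ is the critical point of the ferromagnet. The critical behavior, seen from the paramagnetic side, should be that of the ferromagnet, hence of mean-field type. The derivation uses replicas. Its main motivation in Ref. [2] is the case of graphs with infinitely many closed paths through each vertex, where the Bethe–Peierls method is not exact.

Rigorous results on spin glass criticality at bounded degree have relied on exact recursions. The transition and its exponents are known on trees [3,4], and recursions are also available on hierarchical lattices (see Ref. [5] and its references). On $\mathbb Z^d$ the free energy [6] and the local overlaps [7] have recently been identified as the degree tends to infinity, but these results do not reach the critical point of a fixed graph. For long-range chains a low temperature phase is known, without its boundary or exponents [8].

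For percolation and ferromagnets, the standard infinite dimensional graph with loops is the product of a tree with $\mathbb Z^d$ [9,10], and mean-field exponents have been proved there [11,12]. Those proofs rest on correlation inequalities that spin glasses lack. In this paper we treat the spin glass on this graph, for a tree of large degree. We prove that the susceptibility has a sharp threshold, that it diverges with exponent $\gamma=1$, and that spin glass order is present immediately beyond the threshold. To our knowledge, no critical exponent had been determined before for a spin glass of bounded degree without an exact recursion.

As in Ref. [13], the aim is to show that $d\chi/d(\beta^2)$ is comparable to $\chi^2$. The obstacle is a term with no sign, due to frustration, whose separate parts are as large as $\chi^3$. We start from the fact that the response to a pinned spin is odd in the couplings of that spin, so that a Poincaré inequality applies to it. This device gives the high temperature bound in Sec. 5.3 of Ref. [8]. Simply iterated, it loses a factor at each step and cannot follow $\chi$ up to its divergence. We apply it instead to the joint response to two pinned spins. The iteration then runs only over paths joining two given sites, and these are few enough to absorb the loss. The long-range part is never expanded, so that all errors are bounded by the true susceptibility.

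The models are defined in Sec. 2, the geometric facts are collected in Sec. 3, and the theorem is stated in Sec. 4. Secs. 5 and 6 contain the main estimates. The susceptibility is treated in Sec. 7 and the ordered phase in Secs. 8 and 9. Sec. 10 lists what remains open. Two technical proofs are left to the appendices.

## 2. Models

Let $T$ be the $k$-regular tree, let $d\ge1$, and let $V=T\times\mathbb Z^d$, with an origin $o$. Two sites form a bond if they agree in one factor and are adjacent in the other. We write $D$ for the graph distance and $D_T$ for the distance between tree coordinates.

The couplings $J_e$ are independent copies of a symmetric variable $J$ with $\mathbb EJ^2=1$ and all moments finite. The $\pm1$ and Gaussian laws are included. For $e=uv$ put $\sigma_e=\sigma_u\sigma_v$. In a finite set $\Lambda\subset V$ the Gibbs measure is
$$\mu_\Lambda(\sigma)\propto\exp\Big(\beta\sum_{e\subset\Lambda}J_e\sigma_e\Big),\qquad \sigma\in\{\pm1\}^\Lambda. \tag{1}$$
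Fix $\kappa\ge2$ and put $\bar\beta=\kappa/\sqrt k$. Appendix A shows that, for large $k$ and $\beta\le\bar\beta$, the local expectations converge in $L^2$ as $\Lambda\uparrow V$. The limit $\mu$ is the *free state*. We set
$$G_{xy}=\mu(\sigma_x\sigma_y),\qquad \tau(x,y)=\mathbb EG_{xy}^2,\qquad \chi=\sum_y\tau(o,y),\qquad q_{\rm EA}=\mathbb E\,\mu\big(\mu(\sigma_o\mid\mathcal T)^2\big), \tag{2}$$
where $\mathcal T$ is the tail $\sigma$-field of the spins. Thus $\chi$ is the spin glass susceptibility, and $q_{\rm EA}$ is the mean squared magnetization of the pure states that compose $\mu$.

The constants $C$, $K\ge2$ and $L\ge1$ depend only on $d$, $\kappa$ and the law of $J$. They may be increased finitely many times, and $k$ is then taken large. We put $\theta=L/k$. The norm $\|\cdot\|_q$ is taken over the couplings, always with $q\le128$.

## 3. Infinite dimensionality

We use four properties of the graph, which take the place of the path overlap condition of Ref. [2].

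First, most steps lead away from a given target. A *cone* is a set $T'\times\mathbb Z^d$, where $T'$ is a component of $T$ with one edge removed. Let $Z$ be a single site or a cone. If $a\notin Z$, all but at most $2d+1$ neighbors of $a$ are farther from $Z$ than $a$ is. Hence
$$\frac1k\sum_{b\sim a}\theta^{D(b,Z)}\le\Big(\frac{2d+1}{L}+2\theta\Big)\theta^{D(a,Z)}. \tag{3}$$
The bracket is made as small as we wish by choosing $L$, and then $k$, large.

Second, $T$ is the Cayley graph of the free product of $k$ groups of order two. Let $P$ average a function of the couplings over its translates by the $k$ generators. The group acts on bonds with finite stabilizers. A product basis therefore shows that its action on the mean zero functions in $L^2$ is contained in a multiple of the regular representation (see Ref. [16]). The spectral radius of $T$ is $2\sqrt{k-1}/k$ [15]. Interpolating with the trivial bound in $L^\infty$, we get
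$$\|PX-\mathbb EX\|_q\le2k^{-1/q}\|X\|_q,\qquad q\ge2. \tag{4}$$

Third, $V$ is itself a Cayley graph. Every invariant function $f$ of two sites and a bond, nonnegative or absolutely summable, thus obeys the mass transport identity
$$\sum_{y,e}f(o,y,e)=\frac12\sum_{v\sim o}\sum_{x,y}f(x,y,ov). \tag{5}$$

Fourth, root $T$ at the tree coordinate of $o$, also denoted by $o$. For $r\in T$, let $Z_r$ be the set of sites whose tree coordinate is $r$ or a descendant of $r$. For $\zeta\in\mathbb C$ put $\psi_r(x)=\zeta^{D_T(r,x)}1_{Z_r}(x)$. A telescoping sum over the common ancestors of $x$ and $y$ gives
$$\zeta^{D_T(x,y)}=\psi_o(x)\psi_o(y)+(1-\zeta^2)\sum_{r\ne o}\psi_r(x)\psi_r(y). \tag{6}$$

## 4. The critical behavior

**Theorem.** *Given $d$, $\kappa\ge2$ and the law of $J$, there are $k_0$ and $C$ with the following property. For each $k\ge k_0$ there is $\beta_c<\bar\beta$, with $|k\beta_c^2-1|\le Ck^{-1/2}$, such that:*

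*(i) For all $0\le\beta<\beta_c$,*
$$\frac{1-Ck^{-1/2}}{k(\beta_c^2-\beta^2)}\le\chi(\beta)\le\frac{1+Ck^{-1/2}}{k(\beta_c^2-\beta^2)}. \tag{7}$$

*(ii) For $\beta_c\le\beta\le\bar\beta$ one has $\chi(\beta)=\infty$.*

*(iii) For $\beta_c<\beta\le\bar\beta$ one has $q_{\rm EA}>0$, and almost surely there is more than one Gibbs state.*

*(iv) If $J$ is Gaussian, then for every $\beta>\beta_c$ there is almost surely more than one Gibbs state.*

Let us compare with the mapping. For the ferromagnet on $V$, Fisher's bound [17] and the comparison with $T$ give
$$\frac1{k+2d-1}\le\tanh\beta_c^{(I)}\le\frac1{k-1},$$
and the susceptibility exponent is $1$ for large $k$ [11]. The predicted exponent is therefore exact. Since $\mathbb E\tanh^2(\beta J)=\beta^2+O(\beta^4)$, the predicted critical point is correct up to a relative error $O(k^{-1/2})$.

We do not claim that the predicted critical point is exact. Nor do we prove that $q_{\rm EA}=0$ for $\beta\le\beta_c$.

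## 5. Averaging over the disorder

The basic tool is an inequality of Efron–Stein type, proved in Appendix B. Seminorms are allowed throughout, by passing to the quotient.

**Lemma 1.** *Let $q\ge2$, and let $\Psi\in L^q$ take values in a Hilbert space or in $\ell^4(\ell^2)$. Suppose that $\Psi$ changes sign when all the couplings in a finite or infinite set $F$ are reversed. Suppose that for each $e\in F$ there are $\Psi_e$ and $Y_e$, not depending on $J_e$, with $|\Psi-\Psi_e|\le k^{-1/2}|J_e|Y_e$. Then*
$$\|\Psi\|_q^2\le\frac Ck\Big\|\sum_{e\in F}Y_e^2\Big\|_{q/2}\le\frac Ck\sum_{e\in F}\|Y_e\|_q^2 .$$

We always take for $\Psi_e$ the value of $\Psi$ at $J_e=0$.

In the rest of this section $\Lambda$ is finite, each bond has its own inverse temperature $\beta_e\in[0,\bar\beta]$, and $\mu$ is the corresponding measure (1). The estimates are uniform in $\Lambda$ and in the $\beta_e$.

### 5.1 Pinned spins

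A *pinning* $\eta$ assigns non random signs to $|\eta|$ sites, and $\mu^\eta$ is $\mu$ conditioned on these signs. For a measure $\nu$ and an unpinned site $b$, let $\nu^{b,h}\propto e^{h\sigma_b}\nu$, with limits $\nu^{b\pm}$ as $h\to\pm\infty$. For a functional $\Phi(\nu)$ with values in a normed space, define
$$\delta_b\Phi=\frac{\Phi(\nu^{b+})-\Phi(\nu^{b-})}2,\qquad s_b\Phi=\frac{\Phi(\nu^{b+})+\Phi(\nu^{b-})}2,\qquad \nabla_b\Phi=\sup_{h\ne h'}\frac{|\Phi(\nu^{b,h})-\Phi(\nu^{b,h'})|}{\min(1,|h-h'|)} .$$
None of these depends on the field at $b$. We measure functionals by
$$[\Phi]_q=\max_\eta K^{-|\eta|}\,\|\Phi(\mu^\eta)\|_q ,$$
where $\eta$ leaves unpinned the sites named in $\Phi$. For our functionals these numbers are finite, because $\Lambda$ is finite. In Lemmas 2 and 3, $\Phi$ takes values in one of the spaces of Lemma 1.

We call $\Phi$ *covariant at $a$* if, for each $\nu=\mu^\eta$, reversing all the couplings at $a$ interchanges $\Phi(\nu^{a+})$ and $\Phi(\nu^{a-})$. This holds whenever, with $a$ pinned, $\Phi$ depends only on the law of the other spins. In that case $\delta_a\Phi$ is odd under the reversal and $s_a\Phi$ is even. With $a$ pinned, $J_{ab}$ acts as a field at $b$. Lemma 1 thus gives
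$$[\delta_a\Phi]_q^2\le\frac{CK^2}{k}\sum_{b\sim a}[\nabla_b\Phi]_q^2 . \tag{8}$$

**Lemma 2.** *Let $Z$ be a site or a cone, and let $\Phi$ be covariant at every $a\notin Z$. Suppose that, for all $b$,*
$$[\nabla_b\Phi]_q\le2\,[\delta_b\Phi]_q\,1_{b\notin Z}+A\,\theta^{D(b,Z)/2}.$$
*Then, after increasing $L$, $[\nabla_b\Phi]_q\le2A\,\theta^{D(b,Z)/2}$ for all $b$.*

*Proof.* Let $U=\max_b\theta^{-D(b,Z)/2}[\nabla_b\Phi]_q$. By Eqs. (8) and (3), $[\delta_a\Phi]_q\le\frac14U\theta^{D(a,Z)/2}$ for $a\notin Z$. Hence $U\le U/2+A$. ∎

Let $m_v=\nu(\sigma_v)$, $H_v=\operatorname{artanh}m_v$ and $t_{av}=\tanh(\delta_aH_v)$. Here $\delta_aH_v$ is the coupling in the joint law of $(\sigma_a,\sigma_v)$, so that $t_{av}=t_{va}$. From this two-spin law, for $b\neq v$,
$$\partial_hH_v(\nu^{b,h})=\delta_vm_b(\nu^{b,h}),\qquad |\delta_vm_b|\le|t_{bv}|, \tag{9}$$
and the derivative has constant sign. Hence $\nabla_bH_v\le2|\delta_bH_v|$.

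For $b=v$ we use the Lipschitz constant $1$ in place of $\nabla_vH_v$, which is all that Eq. (8) requires. Lemma 2 with $\Phi=H_v$ and $Z=\{v\}$ then gives
$$[t_{av}]_q\le C\theta^{D(a,v)/2},\qquad \|G_{xy}\|_q\le C\theta^{D(x,y)/2}. \tag{10}$$
The second bound follows from $G_{xy}=t_{xy}(\mu)$. Its square is not summable in $y$, so it does not bound $\chi$. Its merit is that it holds on both sides of the transition.

### 5.2 The response to two spins

Consider a family $(\Psi_v)_{v\in\Lambda}$ in which $\Psi_v(\nu)$ depends only on $\nu^{v+}$ and $\nu^{v-}$. We call it *local of size $A$ in $L^q$* if
$$[\Psi_v]_q\le A,\qquad [\nabla_a\Psi_v]_q\le A\,\theta^{D(a,v)/2}\quad(a\ne v).$$
By the Leibniz rule and Hölder's inequality, a bilinear product, of norm at most one, of local families of sizes $A$ and $A'$ in $L^{2q}$ is local of size $CAA'$ in $L^q$, with a larger $K$.

The next lemma is the central estimate. It bounds a response under arbitrary pinnings by its value in the unpinned system.

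**Lemma 3.** *Suppose that $\delta_v\Phi$ is covariant at every $a\neq v$, for all $v$. Suppose that, for all $b$, $\Phi(\nu^{b,h})$ is a polynomial of degree at most four in $\xi=m_b(\nu^{b,h})$, and that its coefficients $Q_{b,2},Q_{b,3},Q_{b,4}$ of $\xi^2,\xi^3,\xi^4$ are local of size $A$ in $L^{2q}$. If $\|\delta_v\Phi(\mu)\|_q\le A$ for all $v$, then $(\delta_v\Phi)$ is local of size $CA$ in $L^q$.*

*Proof.* With $p_2=\xi^2-1$, $p_3=\xi^3-\xi$ and $p_4=\xi^4-1$ we have
$$\Phi=s_b\Phi+m_b\,\delta_b\Phi+\sum_jp_j(m_b)\,Q_{b,j}.$$
Apply $\delta_v$, for $v\ne b$, using $\delta_v(fg)=s_vf\,\delta_vg+\delta_vf\,s_vg$. For a fixed polynomial $p$ we have $\nabla_b\,s_vp(m_b)\le C$. We also have $\nabla_b\,\delta_vp(m_b)\le C|t_{bv}|$, by Eq. (9) and because $\partial_hp(m_b)$ is again a polynomial in $m_b$. Hence
$$\nabla_b\delta_v\Phi\le C\big(|\delta_b\delta_v\Phi|+|t_{bv}|\,|s_v\delta_b\Phi|+E_{bv}\big), \tag{11}$$
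where $E_{bv}=\sum_j\big(|\delta_vQ_{b,j}|+|t_{bv}||s_vQ_{b,j}|\big)$. The hypothesis and Eq. (10) give $[E_{bv}]_q\le CA\theta^{D(b,v)/2}$, with a larger $K$. We now fix $K$. The constants $C$ in this proof do not change when $L$ is increased further.

Let $U=\max_v[\delta_v\Phi]_q$. Let $W$ be the least number such that
$$\|\delta_a\delta_v\Phi(\mu^\eta)\|_q+\|t_{av}(\mu^{\eta'})\,s_a\delta_v\Phi(\mu^\eta)\|_q\le WK^{|\eta|}\theta^{D(a,v)/2} \tag{12}$$
for all $a\neq v$ and all pinnings $\eta,\eta'$ of a common set not containing $a$ or $v$. The first two terms of Eq. (11) are of this form, with $(v,b)$ in place of $(a,v)$. Therefore
$$[\nabla_b\delta_v\Phi]_q\le C(W+A)\,\theta^{D(b,v)/2}. \tag{13}$$

Both random variables in Eq. (12) are odd under the reversal of the couplings at $a$. We apply Lemma 1 to each of them. Neighbors $b$ pinned by $\eta$ do not contribute.

For the first variable take $Y_{ab}=\kappa\max_\pm\nabla_b\delta_v\Phi(\mu^{\eta,a\pm})$, which vanishes for $b=v$.

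Write the second variable as $t\,S$, and let $b\ne v$. By Eq. (9), the Lipschitz constant of $t$ in $\beta_{ab}J_{ab}$ is at most $\max_\pm|t_{bv}(\mu^{\eta',a\pm})|$. That of $S$ is at most $\max_\pm\nabla_b\delta_v\Phi(\mu^{\eta,a\pm})$. Moreover $|t|\le1$ and
$$|S|\le\max_\pm\big(|s_b\delta_v\Phi|+\nabla_b\delta_v\Phi\big)(\mu^{\eta,a\pm}).$$
We may therefore take
$$Y_{ab}=C\max_{\epsilon,\epsilon'=\pm}\Big(|t_{bv}(\mu^{\eta',a\epsilon'})|\,|s_b\delta_v\Phi(\mu^{\eta,a\epsilon})|+\nabla_b\delta_v\Phi(\mu^{\eta,a\epsilon})\Big).$$
For $b=v$, the factor $S$ does not depend on $J_{av}$, and we take $Y_{av}=\kappa|S|$.

In every case Eqs. (12) and (13) give
$$\|Y_{ab}\|_q\le C(W+U+A)K^{|\eta|}\theta^{D(b,v)/2}.$$
By Lemma 1 and Eq. (3), $W\le\frac12(W+U+A)$ once $L$ and $k$ are large. Thus $W\le U+A$.

Finally, pass from $\mu$ to $\mu^\eta$ by pinning one site at a time. By Eq. (13), the $j$th step changes $\delta_v\Phi$ by at most $C(U+A)K^{j-1}\theta^{1/2}$ in $L^q$. Summing over $j$ gives $U\le A+C\theta^{1/2}(U+A)$. For large $k$ this yields $U\le3A$, and Eq. (13) completes the proof. ∎

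## 6. The response to one bond

We return to the free state. For a bond $e$, let $\delta_e$ and $s_e$ denote the half difference and the half sum of the values under $\mu(\cdot\mid\sigma_e=\pm1)$. Then
$$G_{xy}=s_eG_{xy}+\tanh(\beta J_e+\Gamma_e)\,\delta_eG_{xy}, \tag{14}$$
where $\Gamma_e=\operatorname{artanh}\mu(\sigma_e)-\beta J_e$. The variables $\Gamma_e$, $s_eG$ and $\delta_eG$ do not depend on $J_e$. We write $G_v$ for the row $(G_{vy})_y$, and $\Delta_e$ for the change caused by replacing $J_e$ with an independent copy.

A *weight* is a countable family $\phi=(\phi_i)$ of complex functions on $V$, with $\sum_i|\phi_i(x)|^2<\infty$ for each $x$. Put
$$w(x,y)=\sum_i\phi_i(x)\phi_i(y),\qquad \bar w(x,y)=\sum_i|\phi_i(x)\phi_i(y)|.$$
For real vectors $f,f'$ and real matrices $A,A'$ define
$$|f|^4=\sum_{x,y}\bar w\,f_x^2f_y^2,\qquad |A|^2=\sum_{x,y}\bar w\,A_{xy}^2,$$
$$(A,A')=\sum_{x,y}w\,A_{xy}A'_{xy},\qquad f\diamond f'=\Big(\sum_x\phi_i(x)f_xf'_x\Big)_i\in\ell^2 .$$
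The vector seminorm is of type $\ell^4(\ell^2)$. By Cauchy–Schwarz, $|f\otimes f'|$ and $|f\diamond f'|$ are at most $|f||f'|$. Set
$$M=M(\phi)=\sup_v\|G_v\|_{64}^2 .$$
This number depends only on $\bar w$ and increases with it.

**Proposition 4.** *Let $M<\infty$. For every bond $e=uv$, every site $x$ and every finite $B\subset V$:*

*(a)* $\ \|\delta_eG-G_u\otimes G_v-G_v\otimes G_u\|_4+\|G_u\diamond G_v\|_4\le Ck^{-1/2}M$. *In particular* $\|\delta_eG\|_4\le CM$.

*(b)* $\ \big\|\sum_{y,y'\in B}w(y,y')\,\delta_e(G_{yy'}^2)\big\|_2\le CM^2$.

*(c)* $\ \|\Delta_eG_x\|_4\le C\theta^{D(x,e)/2}\sqrt M$.

*(d) If all the $\phi_i$ vanish outside a cone $Z$, then* $\|G_x\|_{64}^2\le C\theta^{D(x,Z)}M$.

*(e)* $\ \|G_x\|_{64}^2\le2|1_x|^2+\frac Ck\big\|\sum_{y\sim x}|G_y|^2\big\|_{32}+\frac CkM$.

*Proof.* Restricting the $\phi_i$ to a finite set $B$ does not increase $M$, and the general case follows as $B\uparrow V$. After this restriction, every quantity is a bounded function of the law of finitely many spins. By Eq. (10), distant sites $v$ do not matter in the supremum defining $M$, so its finite volume version converges to $M$. It is thus enough to work in a finite $\Lambda$.

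*Magnetization and covariance.* Let $m(\nu)$ be the vector of magnetizations and $G(\nu)$ the matrix of the $\nu(\sigma_x\sigma_y)$. Put $g_v=\delta_vm$, so that $g_v(\mu)=G_v$. The vector $m$ is affine in $\xi$. The vector $g_v$ vanishes at the other pinned sites, so it is covariant there. By Lemma 3,
$$g_v\ \text{ is local of size }C\sqrt M\text{ in }L^{64}. \tag{15}$$
Since $m(\mu)=0$, pinning one site at a time also gives $[m]_{64}\le C\sqrt M$.

The covariance matrix $\Sigma=G-m\otimes m$ has zero rows at pinned sites, so it is covariant. Its only nonlinear coefficient is $Q_{b,2}=-g_b\otimes g_b$. By spin flip symmetry $\delta_v\Sigma(\mu)=0$. By Lemma 3,
$$\delta_v\Sigma\ \text{ is local of size }CM\text{ in }L^{16}. \tag{16}$$

*Products with the magnetization.* The vector $s_vm$ is not local, since it feels every pinned spin. We claim that nevertheless
$$l_v=s_vm\diamond g_v\qquad\text{and}\qquad p_v=(\delta_v\Sigma,\ s_vm\otimes g_v) \tag{17}$$
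are local, of size $CM$ in $L^{32}$ and of size $CM^2$ in $L^4$ respectively.

Each is the average over the sign of $\Phi(\nu)=\Psi_v(\nu)\,m(\nu^{v\pm})$, where $\Psi_v$ is a linear map. By Eqs. (15) and (16), $\Psi_v$ is local in operator norm, of size $C\sqrt M$ in $L^{64}$ in the first case and $CM^{3/2}$ in $L^8$ in the second. It ignores the pinned coordinates $a\ne v$, so $\Phi$ is covariant at every $a\ne v$. Also $\nabla_v\Phi=0$.

For $b\neq v$, write $s=s_bm(\nu^{v\pm})$ and $g=g_b(\nu^{v\pm})$. Under a field at $b$ the magnetization is $s+\xi g$, while $\delta_b\Phi=(s_b\Psi_v)g+(\delta_b\Psi_v)s$. It follows that
$$\nabla_b\Phi\le2|\delta_b\Phi|+3(|s|+|g|)\nabla_b\Psi_v .$$
Hölder's inequality and Lemma 2 with $Z=\{v\}$ prove the claim.

*Proof of (b).* Consider the covariant functional
$$\mathcal S=(G,G)-(m\otimes m,m\otimes m)=(\Sigma,\Sigma)+2(\Sigma,m\otimes m).$$
Under a field at $b$ we have $m=s_bm+\xi g_b$ and $G=s_bG+\xi\,\delta_bG$, where
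$$\delta_bG=\delta_b\Sigma+s_bm\otimes g_b+g_b\otimes s_bm. \tag{18}$$
Let $n_b=g_b\diamond g_b$, and let a dot denote the bilinear product on $\ell^2$. Then
$$(\delta_bG,\delta_bG)=(\delta_b\Sigma,\delta_b\Sigma)+4p_b+2\,l_b\cdot l_b+2(s_bm\diamond s_bm)\cdot n_b .$$
Furthermore $(m\otimes m,m\otimes m)$ is the dot square of $s_bm\diamond s_bm+2\xi l_b+\xi^2n_b$. The nonlocal term $(s_bm\diamond s_bm)\cdot n_b$ therefore cancels in $\mathcal S$, whose nonlinear coefficients are
$$Q_{b,2}=(\delta_b\Sigma,\delta_b\Sigma)+4p_b-2\,l_b\cdot l_b,\qquad Q_{b,3}=-4\,l_b\cdot n_b,\qquad Q_{b,4}=-n_b\cdot n_b .$$
They are local of size $CM^2$ in $L^4$. By spin flip symmetry $\delta_v\mathcal S(\mu)=0$, so Lemma 3 gives $[\delta_v\mathcal S]_2\le CM^2$.

Conditioning on $\sigma_e=\pm1$ gives the same matrix $G$ as pinning $\sigma_u=1$ and $\sigma_v=\pm1$. Hence $\delta_e(G,G)$ differs from $\delta_v\mathcal S(\mu^{u+})$ by at most $\max_\pm|m(\mu^{u+,v\pm})|^4$. This proves (b).

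*Proof of (a).* Evaluate Eq. (18) at $b=v$ and $\nu=\mu^{u+}$. Spin flip symmetry gives $s_vm(\mu^{u+})=g_u(\mu^{v+})$. By Eq. (15), the vectors $g_u(\mu^{v+})$ and $g_v(\mu^{u+})$ are within $C\sqrt{\theta M}$ of $G_u$ and $G_v$ in $L^{64}$. Since $\delta_v\Sigma(\mu)=0$ and $l_v(\mu)=0$, locality bounds $\delta_v\Sigma(\mu^{u+})$ and $l_v(\mu^{u+})$ by $C\sqrt\theta\,M$ in $L^{16}$. These facts give (a).

*Proof of (c).* For $x\in e$ the bound is trivial. Otherwise, by Eq. (15), $G_x$ is within $C\theta^{D(x,e)/2}\sqrt M$ of $g_x(\mu^{u+,v+})$, which does not depend on $J_e$.

*Proof of (d).* In this seminorm $m$ is covariant outside $Z$. Also $\nabla_bm\le2|g_b|$. Apply Lemma 2, using Eq. (15) for $b\in Z$.

*Proof of (e).* The vector $G_x-1_x=m(\mu^{x+})-1_x$ is odd in the couplings at $x$. Apply Lemma 1 with $Y_{xy}=\kappa|g_y(\mu^{x+})|\le\kappa(|G_y|+\nabla_xg_y(\mu))$, and use Eq. (15). ∎

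## 7. Proof of parts (i) and (ii)

For $z\in[\frac12,1]$ and $R\le\infty$ put
$$\tau_n=\sum_{y:\,D_T(o,y)=n}\tau(o,y),\qquad \chi_{z,R}=\sum_{n\le R}z^n\tau_n,\qquad \chi_z=\chi_{z,\infty}.$$
By Eq. (10) and Appendix A, $\tau_n$ is continuous in $\beta$ and $\tau_n\le CL^n$.

### 7.1 First step: moments

We show that the high moment $M$ is controlled by the susceptibility. Let $\pi_v(y)=z^{D_T(v,y)}1_{D_T(v,y)\le R}$.

**Lemma 5.** *The weight consisting of the single function $\pi_o$ has $M\le C\chi_{z,R}$. The weight given by Eq. (6) with $\zeta=z$ has $M\le C\chi_z$.*

*Proof.* For a function $\phi\ge0$ write $X_v(\phi)=\sum_y\phi(y)G_{vy}^2$, and put $X_v=X_v(\pi_v)$. The $X_v$ are translates of $X_o$, and $\mathbb EX_o=\chi_{z,R}$. By monotone convergence we may assume $R<\infty$. Then $M=\sup_v\|X_v(\pi_o)\|_{32}$ is finite by Eq. (10).

If $D_T(o,v)=0$, then $\pi_o=\pi_v$. Otherwise $\pi_o\le\pi_v+\pi_o1_Z$, where $Z$ is the cone at distance one from $v$ that contains $o$. By Proposition 4(d), $X_v(\pi_o)$ exceeds $X_v$ by at most a variable of $L^{32}$ norm $CM/k$. In particular $M\le2\|X_o\|_{32}$.

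Now use Proposition 4(e) at $x=o$. The $2d$ lattice neighbors contribute at most $CM/k$. With Eq. (4) we obtain
$$\|X_o\|_{32}\le2+C\|PX_o\|_{32}+CM/k\le C\chi_{z,R}+Ck^{-1/32}M .$$
This proves the first statement.

For the second, $\bar w=z^{D_T}$ is invariant, so the supremum defining $M$ is attained at $o$. The first statement gives $M(\psi_r)\le C\chi_z$. By Proposition 4(d),
$$M^2\le\sum_r\|X_o(\psi_r)\|_{32}^2\le C\chi_z^2\sum_r\theta^{2D_T(o,r)}\le C\chi_z^2. \qquad ∎$$

### 7.2 Second step: a finite size criterion

We next exclude a jump of the susceptibility from a finite value to infinity.

**Lemma 6.** *The set $\mathcal O=\{(\beta,z):\chi_z(\beta)<\infty\}$ is relatively open in $[0,\bar\beta]\times[\frac12,1]$, and $\chi_z(\beta)$ is locally bounded on it.*

*Proof.* Suppose that an edge of $T$ separates $x$ from $y$. Reversing all the couplings above this edge changes the sign of $G_{xy}$. Apply Lemma 1, with $Y_e=\kappa|\delta_eG_{xy}|$ from Eq. (14), and sum over the separating edges:
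$$D_T(x,y)\,\tau(x,y)\le\frac Ck\sum_{e\text{ separating }x,y}\mathbb E(\delta_eG_{xy})^2 .$$
Take $x=o$, multiply by $z^{D_T}1_{D_T\le R+1}$, sum over $y$, and use Eq. (5). If $x$ lies on the side of $o$ and $y$ on the side of $v$, the multiplier is at most $\pi_o(x)\pi_v(y)$. Proposition 4(a) for the single function $\pi_o+\pi_v$, together with Lemma 5, gives
$$\sum_{n\le R+1}n\,z^n\tau_n\le C_0\,\chi_{z,R}^2\qquad\text{for all }R. \tag{19}$$

Suppose that $4C_0\chi_{z,R}<R$ for some $R$. If $R'\ge R$ and $\chi_{z,R'}\le2\chi_{z,R}$, then Eq. (19) gives
$$\chi_{z,R'+1}\le\chi_{z,R}+4C_0\chi_{z,R}^2/R\le2\chi_{z,R}.$$
By induction $\chi_z\le2\chi_{z,R}$. The condition $4C_0\chi_{z,R}<R$ is open in $(\beta,z)$, and it holds for large $R$ at every point of $\mathcal O$. ∎

### 7.3 Third step: the differential inequality

**Lemma 7.** *If $[\beta_1,\beta_2]\times\{z\}\subset\mathcal O$, then $\chi_z$ is Lipschitz on $[\beta_1,\beta_2]$, and almost everywhere*
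$$\frac{d\chi_z}{d(\beta^2)}\ge k\,(z-Ck^{-1/2})\,\chi_z^2 .$$
*For $z=1$ the derivative is also at most $k(1+Ck^{-1/2})\chi^2$.*

*Proof.* By Eq. (14), with $\xi=\tanh(\beta J_e+\Gamma_e)$,
$$G_{xy}^2=s_e(G_{xy}^2)+\xi\,\delta_e(G_{xy}^2)+(\xi^2-1)(\delta_eG_{xy})^2 .$$
Put $\alpha_j(\Gamma)=\partial_\beta\mathbb E\tanh^j(\beta J+\Gamma)$. The derivative of $\tau(x,y)$ in the inverse temperature of the bond $e$ is $I^{(1)}_e+I^{(2)}_e$, where
$$I_e^{(1)}(x,y)=\mathbb E\big[\alpha_1(\Gamma_e)\,\delta_e(G_{xy}^2)\big],\qquad I_e^{(2)}(x,y)=\mathbb E\big[\alpha_2(\Gamma_e)\,(\delta_eG_{xy})^2\big].$$
The first is the frustration term mentioned in the introduction.

Taylor's formula gives $\alpha_j(\Gamma)=\beta\,(\tanh^j)''(\Gamma)+O(\beta^2)$. Since $|\tanh\Gamma_e|\le|\mu(\sigma_e)|+\beta|J_e|$, Eq. (10) yields
$$|\alpha_j|\le C\beta,\qquad \|\alpha_1(\Gamma_e)\|_2+\|\alpha_2(\Gamma_e)-2\beta\|_2\le C\beta k^{-1/2}. \tag{20}$$
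By Eq. (A1) of Appendix A, the bonds beyond distance $n$ from $\{x,y\}$ contribute $O(\sqrt k\,2^{-n})$ to the finite volume derivative, uniformly in $\Lambda$ and $\beta$. Hence $\tau(x,y)$ is absolutely continuous in $\beta$, with derivative $\sum_e(I_e^{(1)}+I_e^{(2)})$, summed over increasing balls.

*Exchange of the sums.* Fix $\ell$. Any real symmetric kernel $w$, bounded by one and vanishing for $D(x,y)>\ell$, comes from a weight whose $\bar w$ is bounded and has the same range. To see this, use multiples of the functions $1_x\pm1_y$. Such a weight has $M<\infty$ by Eq. (10), because $\sum_y\theta^{2D(o,y)}<\infty$. Take first $w=1$ and then $w=\operatorname{sign}I_e^{(1)}$ within this range. Proposition 4(a,b) shows that
$$\sum_{D(x,y)\le\ell}\big(|I_e^{(1)}|+|I_e^{(2)}|\big)<\infty .$$

Let $\rho_N(x,y)=\prod_{i=1}^d(1-|x_i-y_i|/N)_+$, where $x_i,y_i$ are the lattice coordinates. Equation (5) is now justified, and gives
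$$\frac d{d\beta}\sum_{y:\,D_T(o,y)=n}\rho_N(o,y)\,\tau(o,y)=\frac12\sum_{v\sim o}\ \sum_{D_T(x,y)=n}\rho_N\,\big(I^{(1)}_{ov}+I^{(2)}_{ov}\big). \tag{21}$$

We have $\rho_N(x,y)=N^{-d}\sum_{\mathcal Q}1_{\mathcal Q}(x)1_{\mathcal Q}(y)$, where $\mathcal Q$ runs over the products of $T$ with cubes of side $N$. By Eq. (6), $\zeta^{D_T}\rho_N$ therefore comes from a weight. For $\zeta=z$ this weight has $M\le C\chi_z$, by Lemma 5.

Assume first that $z<1$. By Lemma 6 there is $z'\in(z,1)$ such that $\chi_{z'}$ is bounded on $[\beta_1,\beta_2]$. For $|\zeta|\le z'$ our weight has $\bar w\le2(1-z'^2)^{-1}z'^{D_T}$. By Proposition 4(a,b), the polynomials
$$\sum_{x,y\in B}\zeta^{D_T(x,y)}\rho_N\,I_e^{(j)},\qquad j=1,2,$$
are then bounded on $|\zeta|\le z'$, uniformly in $B$ and $\beta$. By Cauchy's estimate their $n$th coefficients are uniformly $O(z'^{-n})$. We may thus multiply Eq. (21) by $z^n$, sum over $n$, and evaluate the right side as a limit over $B\uparrow V$.

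*Evaluation.* Take $w=z^{D_T}\rho_N$. By Eq. (20) and Proposition 4(b), the sum of $wI^{(1)}_{ov}$ is $O(\beta k^{-1/2}\chi_z^2)$. By Eq. (20) and Proposition 4(a),
$$\sum_{x,y}wI_{ov}^{(2)}=\mathbb E\big[\alpha_2\,|\delta_{ov}G|^2\big]=4\beta\,\mathbb E\sum_{x,y}w\,G_{ox}^2G_{vy}^2+O(\beta k^{-1/2}\chi_z^2).$$
Integrate in $\beta$ and let $N\to\infty$, by monotone convergence:
$$\chi_z(\beta_2)-\chi_z(\beta_1)=\int_{\beta_1}^{\beta_2}\Big[\sum_{v\sim o}\mathbb E\sum_{x,y}z^{D_T(x,y)}G_{ox}^2G_{vy}^2+O(\sqrt k\,\chi_z^2)\Big]\,d(\beta^2). \tag{22}$$
The error constant does not depend on $z$ or $z'$, so the case $z=1$ follows by letting $z\uparrow1$. The same formula holds on every subinterval.

Each term of the sum over $v$ is at most $C\chi_z^2$. Hence $\chi_z$ is Lipschitz, and the $2d$ lattice neighbors may be absorbed in the error. For a tree neighbor the term is at least $z\,\mathbb EX_oX_v$, with $R=\infty$ in the definition of $X_v$, and equality holds when $z=1$. By Eq. (4) and Lemma 5, the sum of $\mathbb EX_oX_v$ over the tree neighbors is
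$$k\,\mathbb E[X_o\,PX_o]=k\chi_z^2\,(1+O(k^{-1/2})). \qquad ∎$$

### 7.4 The critical point

Fix $z$. The set of $\beta$ with $\chi_z<\infty$ is relatively open and contains $0$. On each of its components $\chi_z$ increases. Since $\chi_z$ is lower semicontinuous, each component contains its left endpoint, which must then be $0$. The set is therefore a single interval.

On this interval $1/\chi_z$ starts from $1$ and decreases at a rate at least $k/3$ in $\beta^2$. The interval is thus $[0,\beta_c(z))$, with $\beta_c(z)^2\le3/k<\bar\beta^2$. Taking $\beta_c=\beta_c(1)$ proves (ii).

By lower semicontinuity, $1/\chi\to0$ as $\beta\uparrow\beta_c$. Integrating Lemma 7 from $\beta$ to $\beta_c$ gives Eq. (7). The case $\beta=0$ gives the bound on $k\beta_c^2$. This proves (i).

## 8. Spin glass order

Fix $\beta\in(\beta_c,\bar\beta]$. In this section constants may also depend on $k$ and $\beta$.

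If $\chi_z(\beta)$ were finite for all $z<1$, Lemma 7 would give $1/\chi_z(\beta_c)\ge k(\beta^2-\beta_c^2)/3$. Letting $z\uparrow1$ contradicts $\chi(\beta_c)=\infty$. Hence
$$\lambda=\limsup_n\tau_n^{1/n}\in(1,\infty).$$
Choose $1<\lambda_-<\lambda<\lambda_+<\lambda_-^2$, and write $\chi_{(j)}=\chi_{1,j}\le C\lambda_+^j$. The sequence $\tau_n\lambda_-^{-n}$ is unbounded, so infinitely many $n$ give a new maximum. For these $n$,
$$\chi_{(n-j)}\le C\lambda_-^{-j}\tau_n,\qquad 0\le j\le n. \tag{23}$$

We estimate $\sigma_o$ by a linear function of distant spins, as is done on trees [14]. Let $\Xi_n=\sum_{D_T(o,y)=n}G_{oy}\sigma_y$, which converges absolutely by Eq. (10). Then
$$\mathbb E\mu(\sigma_o\Xi_n)=\tau_n,\qquad \mathbb E\mu(\Xi_n^2)=\sum_{j=0}^nW_j .$$
Here $W_j$ is the sum of $\mathbb EG_{oy}G_{oy'}G_{yy'}$ over the pairs at level $n$ whose last common ancestor in $T$ has depth $j$.

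**Lemma 8.** $\ |W_j|\le C(j+1)^{2d}\,\chi_{(j)}\,\chi_{(n-j)}^2$.

*Proof.* For $j=n$, the sites $y,y'$ have the same tree coordinate, and $|W_n|\le\sum\mathbb EG_{oy}^2|G_{yy'}|$. The pairs with $D(y,y')\le C_1n$ contribute at most $C(n+1)^d\tau_n$. If $C_1$ is large, the others contribute at most $C$, by Eq. (10).

Let $j<n$. Fix $r\in T$ of depth $j$ and the cones $Z,Z'$ of two of its children. Let $B\subset Z$ and $B'\subset Z'$ be the sets of sites at tree distance $n-j$ from $r$. Let $A$ be the set of sites outside $Z\cup Z'$, at tree distance $j$ from $r$, with the same lattice coordinate as $o$.

By symmetry each $x\in A$ can play the role of $o$. Moreover $|A|$ is at least half the number of vertices of depth $j$. Hence
$$|W_j|\le2k^2\Big|\sum_{y\in B,\,y'\in B'}\mathbb E\,\Theta_{yy'}G_{yy'}\Big|,\qquad \Theta_{yy'}=\sum_{x\in A}G_{xy}G_{xy'} .$$

Let $F$ and $F'$ be the sets of bonds leaving $Z$ and $Z'$. We use Hilbert–Schmidt norms for blocks of $G$. Each entry of the block $G_{BB'}$ is odd under the reversal of $F$. Expand $G_{yy'}$ and $\Theta_{yy'}$ in martingale differences along $F$. Each difference is a conditional expectation of the corresponding $\Delta_e$. By Cauchy–Schwarz,
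$$|W_j|\le C\sum_{e\in F}\|\Delta_e\Theta\|_2\,\|\Delta_eG_{BB'}\|_2\le C\chi_{(n-j)}\sum_{e\in F}\|\Delta_e\Theta\|_2 . \tag{24}$$
The last step uses Eq. (14), Lemma 5, and Proposition 4(a) for the function $1_{D_T(r,\cdot)\le n-j}$.

Let $\mathcal K$ be the block of $G$ indexed by $A\times(B\cup B')$, and put $\Upsilon=\sum_{e\in F\cup F'}\|\Delta_e\mathcal K\|_4$. Since $\mathcal K$ is odd under the reversal of $F\cup F'$, its martingale expansion gives $\|\mathcal K\|_4\le\Upsilon$. Since $\Theta$ is a block of $\mathcal K^{\mathsf T}\mathcal K$, the last sum in Eq. (24) is at most $2\Upsilon^2$.

We bound $\Delta_e\mathcal K$ in two ways. The single function
$$1_{D_T(r,\cdot)\le j}/\chi_{(j)}+1_{D_T(r,\cdot)\le n-j}/\chi_{(n-j)}$$
has $M\le C$, so Proposition 4(a) gives $\|\Delta_e\mathcal K\|_4\le C(\chi_{(j)}\chi_{(n-j)})^{1/2}$. If $e$ is at lattice distance $i$ from $o$, Proposition 4(c), applied to each row, gives $\|\Delta_e\mathcal K\|_4\le Ck^j\theta^{i/2}\chi_{(n-j)}^{1/2}$.

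Use the first bound for $i\le C_1(j+1)$ and the second beyond, with $C_1$ large. Then $\Upsilon\le C(j+1)^d(\chi_{(j)}\chi_{(n-j)})^{1/2}$, and the lemma follows. ∎

For the values of $n$ in Eq. (23), Lemma 8 gives
$$\mathbb E\mu(\Xi_n^2)\le C\tau_n^2\sum_j(j+1)^{2d}(\lambda_+/\lambda_-^2)^j\le C\tau_n^2 .$$
Let $\mathcal T_n$ be generated by the spins at distance at least $n$ from $o$. Since $\Xi_n$ is $\mathcal T_n$-measurable, Cauchy–Schwarz gives $\mathbb E\mu(\mu(\sigma_o\mid\mathcal T_n)^2)\ge1/C$. Reverse martingale convergence then yields $q_{\rm EA}>0$.

Thus $\mu$ has a nontrivial tail with positive probability, and by ergodicity almost surely. Such a Gibbs state is a mixture of distinct Gibbs states. This proves (iii).

## 9. The case of Gaussian couplings

For (iv) it remains to treat $\beta>\bar\beta$, where an elementary energy bound is enough. By ergodicity, uniqueness has probability $0$ or $1$. Suppose that it has probability $1$.

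By Friedman's theorem [18], there are $k$-regular graphs on $N\to\infty$ vertices which converge locally to $T$ and have second eigenvalue at most $3\sqrt k$. Consider the model on the product of such a graph with $(\mathbb Z/N\mathbb Z)^d$, and one layer of fixed lattice coordinate.

Uniqueness implies that the magnetization at the center of a growing ball tends to zero, uniformly in the boundary condition. Hence the average of $\mathbb E\langle\sigma_x\sigma_y\rangle^2$ over all pairs in the layer tends to zero. This matrix is positive semidefinite with unit diagonal. By the eigenvalue bound, its average over the bonds of the layer is at most $3/\sqrt k+o(1)$. Gaussian integration by parts gives
$$\mathbb E\sum_{e\text{ in the layer}}J_e\langle\sigma_e\rangle\ge\frac{Nk\beta}2\Big(1-\frac3{\sqrt k}-o(1)\Big).$$
The left side is at most the expected maximum of $2^N$ centered Gaussian variables of variance $Nk/2$, which is at most $N\sqrt{k\log2}$. So $\beta\sqrt k\,(1-3/\sqrt k)\le2\sqrt{\log2}$. For large $k$ this contradicts $\beta\sqrt k\ge2$, and the theorem is proved.

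## 10. Conclusions

On $T\times\mathbb Z^d$ with $k$ large, the spin glass susceptibility diverges with the same exponent as that of the related Ising model, as Ref. [2] predicts for infinite dimensional graphs with loops. In the window $\beta\le\bar\beta$ the threshold is unique, and the free state is ordered beyond it. Frustration changes $d\chi/d(\beta^2)$ only by a relative amount $O(k^{-1/2})$, however close one is to the threshold.

Three questions remain. The first is whether $q_{\rm EA}$ vanishes up to $\beta_c$ and then grows linearly. The second is whether the theorem holds on all Cayley graphs of small spectral radius, where the cones and the decomposition (6) have no obvious analogue. The third is the case of $\mathbb Z^d$ alone, where Eq. (3) fails.

## Appendix A. The thermodynamic limit

In the setting of Sec. 5, let $F$ be a set of bonds and $\eta$ a pinning of a set $S$. We show that
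$$\Big\|\sum_{e\in F}\frac{\partial}{\partial\beta_e}\,\mu(\sigma_S=\eta)\Big\|_2\le C\sqrt k\,K^{|S|}\,2^{-D(S,F)}. \tag{A1}$$
Let $\Phi(\nu)=k^{-1/2}\sum_{e\in F}J_e\,\nu(\sigma_e)$ and $\omega(v)=2^{-D(v,F)}$. The sum in Eq. (A1) equals $\sqrt k\,\mu(\sigma_S=\eta)\,(\Phi(\mu^\eta)-\Phi(\mu))$. Pinning one site at a time, it is enough to prove $[\delta_v\Phi]_2\le C\omega(v)$.

The functional $\Phi$ is affine in $\xi$, and $\delta_v\Phi(\mu)=0$. It is covariant, because $J_e\sigma_e$ is unchanged when a spin and its couplings are reversed together. We repeat the proof of Lemma 3 with $A=1$ and two changes.

First, insert the factor $\omega(v)$ in the bound defining $U$, and the factor $\min(\omega(a),\omega(v))$ on the right of Eq. (12). These factors change by at most $2$ when one site moves along a bond, so only the constants are affected.

Second, if $ab\in F$, then $\Phi$ depends explicitly on $J_{ab}$ through the term $k^{-1/2}J_{ab}\sigma_am_b$. Let $\Phi'$ be $\Phi$ without this term, and construct $Y_{ab}$ from $\Phi'$, using Eq. (11) to bound $\nabla_b\delta_v\Phi'$. With $a$ pinned and $b\ne v$, the quantities $\delta_b\delta_v$ and $s_b\delta_v$ are the same for $\Phi$ and $\Phi'$, while $s_v\delta_b$ differs by $k^{-1/2}|J_{ab}|$. For $b=v$, the quantity $s_a\delta_v$ is the same for both.

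The omitted term vanishes at $J_{ab}=0$. Its $\delta_v$ is at most $k^{-1/2}|J_{ab}||t_{bv}|$, with the convention $t_{vv}=1$. Altogether, the bound on $\|Y_{ab}\|_2$ increases by at most
$$C\max_\pm\big(\|t_{bv}(\mu^{\eta,a\pm})\|_2+\|t_{bv}(\mu^{\eta',a\pm})\|_2\big).$$
Here $\omega(a)=1$ and $\omega(v)\ge2^{-D(b,v)}$. If $L$ is at least four times its value in Eq. (10), the increase is at most $CK^{|\eta|}\theta^{D(b,v)/2}\min(\omega(a),\omega(v))$. This has the form required in the proof of Lemma 3, which therefore gives $U\le C$ and proves Eq. (A1).

For $\Lambda\subset\Lambda'$, raise $\beta_e$ from $0$ to $\beta$ on the bonds of $\Lambda'$ not contained in $\Lambda$. By Eq. (A1), cylinder probabilities are Cauchy in $L^2$ as $\Lambda\uparrow V$, uniformly in $\beta\le\bar\beta$. The limit is almost surely a Gibbs state, and it does not depend on the exhaustion. It is therefore compatible with automorphisms and with gauge transformations. Equations (10) and (14) pass to the limit, and $\tau(x,y)$ is continuous in $\beta$.

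## Appendix B. Inequalities

We prove Lemma 1. Enumerate $F$, and let $\mathcal F_i$ be generated by the couplings outside $F$ and the first $i$ couplings in $F$. By symmetry $\mathbb E[\Psi\mid\mathcal F_0]=0$. The martingale differences $d_i$ of $\Psi$ satisfy
$$|d_i|\le k^{-1/2}(|J_i|+1)\,\mathbb E[Y_i\mid\mathcal F_{i-1}].$$
Hilbert spaces and $\ell^4(\ell^2)$ are $2$-smooth, with an absolute constant. In such spaces the Rosenthal–Burkholder inequality (Theorem 4.1 of Ref. [19]) gives
$$\|\Psi\|_q\le C\Big\|\sum_i\mathbb E\big[|d_i|^2\mid\mathcal F_{i-1}\big]\Big\|_{q/2}^{1/2}+C\Big(\sum_i\|d_i\|_q^q\Big)^{1/q}.$$
For the first term, use the inequality $\|\sum_i\mathbb E[f_i\mid\mathcal F_{i-1}]\|_p\le p\|\sum_if_i\|_p$, valid for $f_i\ge0$ and $p\ge1$ [20], with $f_i=Y_i^2$. For the second, use the independence of $J_i$ from $\mathcal F_{i-1}$ and the bound $\sum_iY_i^q\le(\sum_iY_i^2)^{q/2}$. Each term is then at most $Ck^{-1/2}\|\sum_iY_i^2\|_{q/2}^{1/2}$. ∎
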